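# On the Fenchel-Moreau theorem for vector functions with values in Archimedean ordered spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel-Moreau theorem of Tinh and Kim concerns functions from $\mathbb R^n$ to $\mathbb R^m$. We replace $\mathbb R^m$ by a directed Archimedean ordered vector space, with no topology and no lattice structure. Suppose that the closure of a convex set $D\subseteq\mathbb R^n$ contains no plane, or that the range is uniformly complete. Then a function on $D$ equals its biconjugate exactly when its epigraph is convex and lineally closed. On an Asplund space, we compute the biconjugate of every set-valued map that has an affine minorant and a well-positioned (for instance, bounded) domain. The resulting formula characterizes Asplund spaces, already for the range $\mathbb R^3$ with the Lorentz cone. On every closed convex set containing a plane, the first statement fails for some Banach range with a closed pointed cone having nonempty interior.

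**MSC:** 46A40; 46B22; 46N10; 90C29

**Keywords:** convex vector function; biconjugate map; Fenchel-Moreau theorem; Archimedean order; Asplund space

## 1 Introduction

The Fenchel-Moreau theorem says that closed convex functions can be rebuilt from their affine minorants, and much of duality theory rests on it. Its vector versions are well developed when the range is an order complete vector lattice, since the Hahn-Banach-Kantorovich theorem is then available (see [1–5]). Hamel's duality [6] avoids this assumption by using minorants whose values are half-spaces.

Less is known for ordinary affine minorants and a general cone. Supporting operators have been obtained under compactness assumptions [7] and for sublinear operators from separable spaces into $C(K)$ [8]; see also [9] for Euclidean spaces. The work closest to ours is that of Tinh and Kim [10, Theorem 3.9], which builds on [11]. They order $\mathbb R^m$ by a closed, convex, pointed cone with nonempty interior, and prove that a function $f$ from a nonempty convex subset of $\mathbb R^n$ to $\mathbb R^m$ is closed and convex if and only if $f=f^{**}$. Their proof uses subgradients. These can be absent in larger ranges, as the map $t\mapsto|t-\cdot|$ into $C[0,1]$ shows.

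Our first aim is to prove the theorem for directed Archimedean ranges. On $\mathbb R^n$ it holds for every such range if the closure of the domain contains no plane, and for every convex domain if the range is uniformly complete (Corollary 3.11). The second case contains the theorem of [10]. Theorem 3.10 is a version in Asplund spaces, for functions bounded above on a ball whose domains are well-positioned modulo a finite-dimensional subspace.

Our second aim is to identify $F^{**}$ when $F$ is set-valued and not necessarily convex. We do this for maps on an Asplund space that have an affine minorant and a well-positioned domain, which may have empty interior (Theorem 3.6). The method is to find a supporting operator in the Dedekind completion of the range, and then to use the Asplund property to replace it by operators of rank at most one into the range itself.

Section 2 collects the notions we need, and Section 3 proves these theorems. Section 4 shows that the Asplund property is necessary. It also determines the closed convex subsets of $\mathbb R^n$ on which the results hold for all ranges: those without planes for functions, and those without lines for set-valued maps.

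## 2 Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. A convex cone $C$ orders a real vector space $Y\ne\{0\}$ by $y\preceq v\iff v-y\in C$. The sets of upper and lower bounds of $S\subseteq Y$ are denoted by $\operatorname{Ub}S$ and $\operatorname{Lb}S$.

**Definition 2.1** We call $Y$ an *Archimedean space* if $C\cap(-C)=\{0\}$, $Y=C-C$, and
$$ny\preceq v\quad(\forall n\in\mathbb N)\quad\Longrightarrow\quad y\preceq0 .$$
For $u\in C$, the subspace $Y_u:=\{y:\pm y\preceq tu\text{ for some }t\ge0\}$ is then normed by the infimum of such $t$, and $C\cap Y_u$ is closed in it. We call $Y$ *uniformly complete* if every $Y_u$ is complete.

From now on $Y$ is an Archimedean space. Every closed, convex, pointed, generating cone in a topological vector space gives one. A Banach space whose cone is in addition normal is uniformly complete. This covers the spaces $\mathbb R^m$ of [10], the spaces $C(K)$, and self-adjoint parts of $C^*$-algebras. The space $C^1[0,1]$ with the pointwise order is Archimedean but not uniformly complete.

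**Definition 2.2** (cf. [12]) A set $D\subseteq X$ is *well-positioned* if there is a continuous affine function $\lambda:X\to\mathbb R$ with
$$\lambda(x)\ge1+\|x\|,\qquad\forall x\in D .$$

Bounded sets are well-positioned, and the property passes to subsets, translates and closed convex hulls. A nonempty closed convex set in $\mathbb R^n$ that contains no line is also well-positioned. Indeed, by [13, Corollary 13.4.2] its support function is bounded by some $\beta$ on a ball with center $p$ and radius $\delta>0$, so that $\langle p,x\rangle+\delta\|x\|\le\beta$ on the set.

For a set-valued map $F$ from $X$ to $Y$, put $\operatorname{dom}F:=\{x:F(x)\neq\emptyset\}$ and $\operatorname{epi}F:=\{(x,y):y\in F(x)+C\}$. We call $F$ convex if $\operatorname{epi}F$ is convex. A function $f:D\to Y$ is regarded as a map with empty values outside $D$.

**Definition 2.3** (i) A set $E\subseteq X\times Y$ is *lineally closed* if it contains the missing endpoint of each half-open segment that it contains.

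(ii) The set of *local lower bounds* of $E$ at $x$ is
$$\Lambda(E,x):=\{y\in Y:\ \exists r>0\text{ such that }y\preceq v\text{ whenever }(z,v)\in E,\ \|z-x\|<r\}.$$
A map $F$ is *order closed* if $F(x)+C=\operatorname{Ub}\Lambda(\operatorname{epi}F,x)$ for every $x\in X$.

In (ii) the inclusion $\subseteq$ always holds. For real functions extended by $+\infty$, order closedness is lower semicontinuity. Similar notions are used in the lattice theory [3–5].

We use four known results.

**Lemma 2.4**

(i) [14, Section 2.1] *$Y$ is an ordered subspace of a Dedekind complete vector lattice $\widehat Y$ in which $d=\inf\{c\in Y:d\preceq c\}$ for every $d\in\widehat Y$.*

(ii) (Hahn-Banach-Kantorovich; see [15]) *Every sublinear map from a vector space to $\widehat Y$ majorizes a linear map.*

(iii) (Kakutani-Krein; see [15]) *If $0\ne u\in C$, then $\widehat Y_u$ is lattice isomorphic to $C(Q)$ for a compact Hausdorff space $Q$, with $u$ corresponding to the constant $1$.*

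(iv) [16; 17, Theorem I.5.2] *$X$ is an Asplund space if and only if every nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.*

Reflexive spaces and spaces with separable dual are Asplund spaces.

## 3 Generalized Fenchel-Moreau theorems

Let $\mathcal L(X,Y)$ be the space of linear maps $A:X\to Y$ for which some $u\in C$ satisfies $\pm Ax\preceq\|x\|u$ for all $x$. It contains all finite sums $\sum p_i(\cdot)y_i$ with $p_i\in X^*$ and $y_i\in Y$. In particular, it contains every linear map when $X=\mathbb R^n$.

**Definition 3.1** (cf. [11]) Let $\operatorname{dom}F\ne\emptyset$. The *conjugate* of $F$ is
$$F^*(A):=\operatorname{Ub}\bigcup_{x\in X}[Ax-F(x)],\qquad A\in\mathcal L(X,Y).$$
If $\operatorname{dom}F^*\ne\emptyset$, the *biconjugate* of $F$ is
$$F^{**}(x):=\operatorname{Ub}\bigcup_{A\in\mathcal L(X,Y)}[Ax-F^*(A)],\qquad x\in X .$$
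We write $F=F^{**}$ if $\operatorname{dom}F^*\neq\emptyset$ and $\operatorname{epi}F=\operatorname{epi}F^{**}$.

An *affine minorant* of $F$ is a map $a=A+b$, with $A\in\mathcal L(X,Y)$ and $b\in Y$, such that $a(z)\preceq v$ for all $(z,v)\in\operatorname{epi}F$. This says that $-b\in F^*(A)$. Hence
$$F^{**}(x)=\operatorname{Ub}\{a(x):a\text{ is an affine minorant of }F\}.\tag{1}$$

**Remark 3.2** In [10, 11], $\operatorname{Sup}S$, the set of minimal elements of $\operatorname{Ub}S$, is used in place of $\operatorname{Ub}S$. In that setting $\operatorname{Ub}S=\operatorname{Sup}S+C$ for nonempty $S$ [10, Lemma 2.6(iii)]. So the two definitions give the same epigraphs, and $f=f^{**}$ has the same meaning in both. We keep all upper bounds because minimal ones need not exist in a general $Y$.

**Lemma 3.3** *Let $\operatorname{dom}F$ and $\operatorname{dom}F^*$ be nonempty. Then $\operatorname{epi}F^{**}$ is convex, is lineally closed, and contains $\operatorname{epi}F$. Moreover, $\operatorname{dom}F^{**}\subseteq\overline{\operatorname{co}}\operatorname{dom}F$.*

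*Proof* Convexity and the first inclusion follow from (1). Suppose that $(x+th,y+tv)\in\operatorname{epi}F^{**}$ for all $t\in(0,1]$. Each affine minorant $a=A+b$ satisfies $a(x)-y\preceq t(v-Ah)$ for these $t$, so $a(x)\preceq y$. Thus $(x,y)\in\operatorname{epi}F^{**}$.

If $x\notin\overline{\operatorname{co}}\operatorname{dom}F$, take a continuous affine function $\mu$ with $\mu\le0$ on $\operatorname{dom}F$ and $\mu(x)=1$. Fix an affine minorant $a$ and $c\in C\setminus\{0\}$. All the maps $a+n\mu(\cdot)c$ are affine minorants. Their values $a(x)+nc$ have no upper bound, so $F^{**}(x)=\emptyset$. ∎

The Asplund property enters through the next lemma only.

**Lemma 3.4** *Let $X$ be an Asplund space, let $u\in C$, and let $A:X\to\widehat Y$ be linear with $\pm Ah\preceq\|h\|u$ for all $h$. For $p\in B_{X^*}$ put*
$$d_p:=\sup_{h\in B_X}\,[\,p(h)u-Ah\,]\in\widehat Y .$$
*Then $0\preceq d_p\preceq2u$ and $\inf_{p\in B_{X^*}}d_p=0$.*

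*Proof* The bounds are clear, and we may assume $u\ne0$. Identify $\widehat Y_u$ with $C(Q)$. The formula $s(q)(h):=(Ah)(q)$ defines a weak\* continuous map $s:Q\to B_{X^*}$.

Suppose that $d:=\inf_pd_p\ne0$. Then the open set $U:=\{q:d(q)>\varepsilon\}$ is nonempty for some $\varepsilon\in(0,2)$. By Lemma 2.4(iv), $s(U)$ has a nonempty relatively weak\* open subset $W$ of diameter at most $\varepsilon$. The set $V:=U\cap s^{-1}(W)$ is nonempty and open.

Choose $p\in W$, $q_1\in V$, and a continuous function $g:Q\to[\varepsilon,2]$ with $g(q_1)=\varepsilon$ and $g=2$ outside $V$. Then $\|p-s(q)\|\le g(q)$ for every $q\in Q$. Thus $g$ majorizes $p(h)u-Ah$ for every $h\in B_X$, and so $d\preceq d_p\preceq g$. This gives $d(q_1)\le\varepsilon$, although $q_1\in U$. ∎

**Lemma 3.5** *Let $X$ be an Asplund space, and let $G$ be a convex set-valued map with well-positioned domain. Let $x_0\in\overline{\operatorname{dom}G}$, $y\in Y$ and $u\in C$ satisfy*
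$$v\succeq y-\|z-x_0\|u,\qquad\forall(z,v)\in\operatorname{epi}G .\tag{2}$$
*Then $\operatorname{dom}G^*\ne\emptyset$ and $y\in\operatorname{Lb}G^{**}(x_0)$.*

*Proof* After translations, $x_0=0$ and $y=0$. Choose $\lambda$ for $\operatorname{dom}G$ as in Definition 2.2; then $\lambda(0)\ge1$. By (2), $-\lambda(\cdot)u$ is an affine minorant of $G$.

Let $P:=\{t(z,v):t\ge0,\ (z,v)\in\operatorname{epi}G\}$. This is a convex cone on which $v\succeq-\|z\|u$. Define
$$\sigma(h):=\inf_{(z,v)\in P}\,[\,v+\|h-z\|u\,]\in\widehat Y .$$
Every term is at least $-\|h\|u$, so the infimum exists. The map $\sigma$ is sublinear, $\sigma(h)\preceq\|h\|u$, and $\sigma(z)\preceq v$ for $(z,v)\in\operatorname{epi}G$. Lemma 2.4(ii) gives a linear map $A:X\to\widehat Y$ with
$$\pm Ah\preceq\|h\|u\quad(h\in X),\qquad Az\preceq v\quad((z,v)\in\operatorname{epi}G).$$

Let $d_p$ be as in Lemma 3.4. For $p\in B_{X^*}$ and $c\in Y$ with $c\succeq d_p$, consider the $Y$-valued map $a(z):=p(z)u-\lambda(z)c$. For $(z,v)\in\operatorname{epi}G$,
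$$a(z)\preceq Az+\|z\|d_p-\lambda(z)c\preceq Az\preceq v .$$
Hence $a$ is an affine minorant of $G$.

Let $y'\in G^{**}(0)$. By (1), $-y'/\lambda(0)\preceq c$ for all such $c$. Lemma 2.4(i) gives $-y'/\lambda(0)\preceq d_p$ for every $p$, and Lemma 3.4 gives $y'\succeq0$. ∎

We can now describe the biconjugate in terms of $F$ alone. For real functions, the formula reduces to the familiar closed convex hull.

**Theorem 3.6** (Biconjugate formula) *Let $X$ be an Asplund space and $Y$ an Archimedean space. Let $F$ be a set-valued map from $X$ to $Y$ with nonempty well-positioned domain and $\operatorname{dom}F^*\ne\emptyset$. Then*
$$F^{**}(x)=\operatorname{Ub}\Lambda(\operatorname{co}\operatorname{epi}F,x),\qquad\forall x\in X .\tag{3}$$
*In particular, $F=F^{**}$ if and only if $F$ is convex and order closed.*

*Proof* The set $E:=\operatorname{co}\operatorname{epi}F$ is the epigraph of a convex map $G$ with well-positioned domain $\operatorname{co}\operatorname{dom}F$. The maps $F$ and $G$ have the same affine minorants, so $F^{**}=G^{**}$.

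Let $a=A+b$ be an affine minorant, with $\pm Ah\preceq\|h\|u_0$. Then $a(x)-ru_0\in\Lambda(E,x)$ for every $r>0$. Hence every upper bound of $\Lambda(E,x)$ majorizes $a(x)$. This proves $\supseteq$ in (3).

For the other inclusion, Lemma 3.3 allows us to assume $x\in\overline{\operatorname{dom}G}$. Let $y\in\Lambda(E,x)$, with corresponding radius $r$. Keep one minorant $a$ as above, and choose $u_1\in C$ with $y-a(x)\preceq u_1$. If $(z,v)\in E$ and $\|z-x\|\ge r$, then
$$v\succeq a(x)-\|z-x\|u_0\succeq y-\|z-x\|\,(u_0+u_1/r).$$
If $\|z-x\|<r$, then $v\succeq y$. So (2) holds at $x$, and Lemma 3.5 shows that every element of $F^{**}(x)$ majorizes $y$. This proves (3). The last assertion follows from (3) and Lemma 3.3. ∎

For functions, the existence of a minorant need not be assumed.

**Corollary 3.7** *Let $D$ be a nonempty well-positioned convex subset of an Asplund space, and let $f:D\to Y$. Then $f=f^{**}$ if and only if $f$ is convex and order closed.*

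*Proof* It suffices to find an affine minorant of a convex, order closed $f$. Fix $x_0\in D$. Since $f(x_0)+C\ne Y$, there is $y\in\Lambda(\operatorname{epi}f,x_0)$, with some radius $r$, and $y\preceq f(x_0)$. For $z\in D$ with $\|z-x_0\|\ge r$, put $t:=r/(2\|z-x_0\|)$. Then
$$y\preceq f(x_0+t(z-x_0))\preceq tf(z)+(1-t)f(x_0).$$
Hence (2) holds with $u=(2/r)(f(x_0)-y)$, and Lemma 3.5 applies. ∎

**Remark 3.8** Closedness of the epigraph cannot replace order closedness in Corollary 3.7. Take $X=\ell^2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and
$$f(x)=\Big(\sum n^2x_n^2,\ \sum x_n\Big)\quad\text{on}\quad D=\Big\{x\in B_X:\sum n^2x_n^2<\infty\Big\}.$$
The epigraph is convex, and it is closed by weak compactness applied to the vectors $(nx_n)_n$. The second coordinate is unbounded below on $D$, so $\operatorname{dom}f^*=\emptyset$.

We turn to domains that may contain lines. The second part of the next proof averages tangent planes and transfers the derivative to the weight. This is the device behind the Steiner point; a related averaging is used in [18].

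**Lemma 3.9** *Let $\varphi:\mathbb R^d\to Y$ be convex. Assume that $d\le1$ or that $Y$ is uniformly complete. Then there is $u\in C$ such that, for every $\varepsilon>0$, $\varphi$ has an affine minorant $\alpha$ with $\alpha(0)\succeq\varphi(0)-\varepsilon u$.*

*Proof* We may assume $\varphi(0)=0$, $d\ge1$ and $\varepsilon\le1$.

Let $d=1$. The quotient $\varphi(t)/t$ is nondecreasing on $\mathbb R\setminus\{0\}$. Put $u:=\varphi(1)+\varphi(-1)\in C$ and $s:=\varphi(\varepsilon)/\varepsilon$, so that $s\preceq\varphi(1)$. For $t\notin(0,\varepsilon)$ we have $\varphi(t)\succeq ts$. For $t\in(0,\varepsilon)$ we have $\varphi(t)\succeq-t\varphi(-1)\succeq ts-\varepsilon u$. Thus $\alpha(t):=ts-\varepsilon u$ has the required properties.

Now let $Y$ be uniformly complete, and let $B$ be the Euclidean unit ball. As $2B$ lies in a simplex, there is $c\in C$ with $\varphi\preceq c$ on $2B$. Also $\varphi(z)\succeq-\varphi(-z)\succeq-c$ there. For distinct $z,z'\in B$, put $z'':=z'+(z'-z)/|z'-z|\in2B$. Convexity on $[z,z'']$ gives $\varphi(z')-\varphi(z)\preceq2|z'-z|c$. With $u:=2c$, we obtain
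$$\pm(\varphi(z')-\varphi(z))\preceq|z'-z|\,u,\qquad z,z'\in B .\tag{4}$$
So $\varphi$ maps $B$ continuously into the Banach space $Y_u$. Take a smooth probability density $\rho$ supported in $(\varepsilon/2)B$, and define an affine map by
$$\alpha(l):=\int_B\varphi(z)\big[(d+1)\rho(z)+\langle\nabla\rho(z),z-l\rangle\big]\,dz\in Y_u .$$

Fix $l\in\mathbb R^d$. For small $t\ge0$ put
$$I(t):=\int\varphi((1-t)z+tl)\rho(z)\,dz=\int_B\varphi(z)(1-t)^{-d}\rho\Big(\frac{z-tl}{1-t}\Big)dz .$$
Differentiating the scalar kernel in the last integral shows that, in $Y_u$,
$$\alpha(l)=\lim_{t\downarrow0}\Big[I(0)+\frac{I(t)-I(0)}t\Big].\tag{5}$$
Choose $u'\succeq u$ with $\varphi(l)\in Y_{u'}$. The inclusion $Y_u\subseteq Y_{u'}$ is continuous, and the cone of $Y_{u'}$ is closed. Integrating the convexity inequality in $Y_{u'}$ gives $I(t)\preceq(1-t)I(0)+t\varphi(l)$. By (5), $\alpha(l)\preceq\varphi(l)$.

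For $l=0$, (4) shows that both terms in the bracket in (5) are at least $-(\varepsilon/2)u$. Hence $\alpha(0)\succeq-\varepsilon u$. ∎

**Theorem 3.10** (Generalized Fenchel-Moreau theorem) *Let $Y$ be an Archimedean space. Let $X=M\oplus L$ be an Asplund space, where $M$ is closed and $\dim L<\infty$. Let $D\subseteq X$ be convex with $\overline D=D_0+L$, where $D_0\subseteq M$ is well-positioned. Let $f:D\to Y$ be bounded above on some open ball contained in $D$. Assume that $\dim L\le1$ or that $Y$ is uniformly complete. Then $f=f^{**}$ if and only if $\operatorname{epi}f$ is convex and lineally closed.*

*Proof* $\Rightarrow$: This is contained in Lemma 3.3.

$\Leftarrow$: Put $\Omega:=\operatorname{int}D=\operatorname{int}\overline D$, so that $\Omega+L=\Omega$. By convexity, $f$ is bounded above near every point of $\Omega$. We first show that $\operatorname{dom}f^*\ne\emptyset$ and
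$$f^{**}(x)=f(x)+C,\qquad\forall x\in\Omega .\tag{6}$$
After a translation, $x=0$, and hence $L\subseteq\Omega$. Choose $r>0$ and $c\in Y$ with $rB_X\subseteq D$ and $f\preceq c$ on $rB_X$. Apply Lemma 3.9 to $f|_L$. It gives $u\in C$ and, for each $\varepsilon>0$, an affine minorant $l\mapsto Al+b$ of $f|_L$ with $b\succeq f(0)-\varepsilon u$. Note that $b\preceq f(0)\preceq c$.

Define
$$G(w):=\{f(w+l)-Al:\ l\in L,\ w+l\in D\},\qquad w\in M,$$
and $G(w):=\emptyset$ for $w\notin M$. The epigraph of $G$ is a linear image of $\operatorname{epi}f$, so it is convex. Moreover, $0\in\operatorname{dom}G\subseteq D_0$ and $b\in\operatorname{Lb}G(0)$.

Let $(w,v)\in\operatorname{epi}G$ with $w\ne0$. The point $(-rw/\|w\|,c)$ also belongs to $\operatorname{epi}G$. Combining these two points with weights $\theta:=r/(r+\|w\|)$ and $1-\theta$, we obtain $b\preceq\theta v+(1-\theta)c$, that is,
$$v\succeq b-\|w\|\,(c-b)/r .$$
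By Lemma 3.5, $G$ has an affine minorant and $b\in\operatorname{Lb}G^{**}(0)$.

Each affine minorant $a$ of $G$ yields the affine minorant $w+l\mapsto a(w)+Al$ of $f$, with the same value at $0$. Therefore $\operatorname{dom}f^*\ne\emptyset$ and $f^{**}(0)\subseteq G^{**}(0)$. So every $y\in f^{**}(0)$ satisfies $y\succeq f(0)-\varepsilon u$ for all $\varepsilon>0$, whence $y\succeq f(0)$. Together with Lemma 3.3, this proves (6).

We pass to the boundary along a segment, as in [10]. Let $(x,y)\in\operatorname{epi}f^{**}$ and $x_1\in\Omega$. By Lemma 3.3, $x\in\overline D$, and the points
$$\big((1-t)x+tx_1,\ (1-t)y+tf(x_1)\big),\qquad0<t\le1,$$
belong to $\operatorname{epi}f^{**}$. Their first coordinates lie in $\Omega$, so by (6) they belong to $\operatorname{epi}f$. Lineal closedness gives $(x,y)\in\operatorname{epi}f$. ∎

**Corollary 3.11** *Let $Y$ be an Archimedean space, let $D\subseteq\mathbb R^n$ be nonempty and convex, and let $f:D\to Y$. Assume that $\overline D$ contains no two-dimensional affine subspace or that $Y$ is uniformly complete. Then $f=f^{**}$ if and only if $\operatorname{epi}f$ is convex and lineally closed. If $Y$ is a topological vector space and $C$ is closed, "lineally closed" may be replaced by "closed".*

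*Proof* Necessity follows from Lemma 3.3. For sufficiency, affine minorants on $\operatorname{aff}D$ extend to $\mathbb R^n$ by a projection, and then $\operatorname{dom}f^{**}\subseteq\overline D$ by Lemma 3.3. So we may assume $\operatorname{aff}D=\mathbb R^n$. The convex function $f$ is bounded above on an $n$-simplex in $D$. Let $L$ be the lineality space of $\overline D$. Then $\overline D=(\overline D\cap L^\perp)+L$, and $\overline D\cap L^\perp$ contains no line, so it is well-positioned. Theorem 3.10 applies.

In the topological case, closed sets are lineally closed. Also $\operatorname{epi}f^{**}$ is closed by (1), because affine maps on $\mathbb R^n$ are continuous. ∎

For $Y=\mathbb R^m$, Corollary 3.11 is [10, Theorem 3.9], by Remark 3.2.

## 4 Characterizations of the admissible spaces and domains

The Asplund property cannot be weakened in Section 3, even for bounded domains. In the second construction below we use a Cantor scheme of the kind introduced by Stegall [19], together with the standard minimality argument for compact-valued maps.

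**Theorem 4.1** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is an Asplund space.*

(ii) *For every Archimedean space $Y$, every convex, order closed function $f:B_X\to Y$ satisfies $f=f^{**}$.*

(iii) *If $\mathbb R^3$ is ordered by the Lorentz cone $C=\{y:y_3\ge(y_1^2+y_2^2)^{1/2}\}$, then every convex, order closed set-valued map $F$ from $X$ to $\mathbb R^3$ with $\operatorname{dom}F=B_X$ and $\operatorname{dom}F^*\ne\emptyset$ satisfies $F=F^{**}$.*

*Proof* Corollary 3.7 and Theorem 3.6 show that (i) implies (ii) and (iii).

Suppose that (i) fails. By Lemma 2.4(iv), there are $\delta>0$ and a nonempty set $S\subseteq\frac12B_{X^*}$ all of whose nonempty relatively weak\* open subsets have diameter greater than $\delta$. The set $K:=S+\frac12B_{X^*}\subseteq B_{X^*}$ is a union of translates of $S$, so it has the same property. It also contains a ball $k_0+\frac12B_{X^*}$.

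*Failure of* (ii). For $x\in X$, define $e_x(k):=\exp\langle k,x\rangle$. These functions are linearly independent on every ball of $X^*$, as one sees by restricting finitely many of them to a suitable segment. Let $Y$ be their linear span on $K$, ordered pointwise. It is an Archimedean space with order unit $\mathbf 1=e_0$.

Put $f(x):=e_x$ for $x\in B_X$. This function is convex. It is order closed because $f(x)-3r\mathbf 1\in\Lambda(\operatorname{epi}f,x)$ for all $x\in B_X$ and $r>0$.

We claim that every $A\in\mathcal L(X,Y)$ has finite rank. For $y=\sum_{l=1}^Nc_le_{x_l}$, with distinct $x_l$ and nonzero $c_l$, put $\nu(y):=N$. For $p_i,q_j\in\frac14B_{X^*}$ we have
$$y(k_0+p_i+q_j)=\sum_{l=1}^N e_{x_l}(p_i)\;c_le_{x_l}(k_0)\;e_{x_l}(q_j).$$
By linear independence, $\nu(y)$ is the largest rank of a finite matrix with such entries. Hence $\nu$ is lower semicontinuous for pointwise convergence.

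Since $A$ is bounded for the supremum norm, the sets $\{x:\nu(Ax)\le N\}$ are closed. By Baire's theorem one of them contains a ball. Taking differences and multiples, we find that $\nu(Ax)$ is bounded on $X$. Choose $h$ maximizing $\nu(Ah)$. For any $x$ and all but finitely many $t$, the expansion of $A(h+tx)$ involves every exponential occurring in $Ah$ or in $Ax$. By maximality, $Ax$ involves only those occurring in $Ah$. The claim follows.

Consequently, every affine minorant of $f$ has the form
$$a(x)(k)=b(k)+\langle s(k),x\rangle,$$
where $b\in Y$, and $s=\sum_le_{x_l}(\cdot)p_l$ is a finite sum with $p_l\in X^*$. Thus $s:K\to X^*$ is continuous from the weak\* topology to the norm.

Put $\tau:=\delta/6<1$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, the inequality $a\preceq f$ on $\tau B_X$ gives
$$\tau\|s(k)-k\|\le1-b(k)+\tau^2,\qquad k\in K .$$
Suppose that $b(k_1)>1-\tau^2$ for some $k_1$. The set
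$$\{k\in K:\ b(k)>1-\tau^2,\ \|s(k)-s(k_1)\|<\tau\}$$
is nonempty and relatively weak\* open. Each of its points lies within $3\tau$ of $s(k_1)$, so its diameter is at most $\delta$. This contradicts the choice of $K$. Hence $a(0)\preceq(1-\tau^2)\mathbf 1$ for every affine minorant $a$. So $(1-\tau^2)\mathbf 1\in f^{**}(0)$, whereas $f(0)=\mathbf 1$.

*Failure of* (iii). For $\theta\in\mathbb T:=\mathbb R/2\pi\mathbb Z$, put $\xi_\theta(y):=y_1\cos\theta+y_2\sin\theta+y_3$. Then $y\in C$ if and only if $\xi_\theta(y)\ge0$ for all $\theta$. Put $\mathbf e:=(0,0,1)$. Let $I_\omega$ be the closed dyadic arcs of $\mathbb T$, indexed by finite binary words $\omega$, so that $I_{\omega0}$ and $I_{\omega1}$ are the halves of $I_\omega$.

We construct nonempty relatively weak\* open sets $V_\omega\subseteq K$, beginning with $K$. Given $V_\omega$, choose $k',k''\in V_\omega$ and $x\in B_X$ with $\langle k'-k'',x\rangle>\delta$, and set
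$$V_{\omega0}:=\{k\in V_\omega:\langle k-k',x\rangle>-\delta/4\},\qquad V_{\omega1}:=\{k\in V_\omega:\langle k-k'',x\rangle<\delta/4\}.$$
The weak\* closures $K_\omega$ of these sets are compact, and $\operatorname{dist}(K_{\omega0},K_{\omega1})\ge\delta/2$. The compact set $\bigcap_n\bigcup_{|\omega|=n}I_\omega\times K_\omega$ projects onto $\mathbb T$. By Zorn's lemma it has a minimal compact subset $\Gamma$ projecting onto $\mathbb T$. This set has two properties.

(a) If $(\theta,k)\in\Gamma$ and $\theta\in\operatorname{int}I_\omega$, then $k\in K_\omega$.

(b) Every nonempty open subset $W$ of $\Gamma$ contains all points of $\Gamma$ above some nonempty open set $J\subseteq\mathbb T$.

For (b), take for $J$ the complement of the projection of $\Gamma\setminus W$.

For a continuous function $g:\Gamma\to\mathbb R$, put
$$g^\uparrow:=\{y:\xi_\theta(y)\ge g(\theta,k)\text{ on }\Gamma\},\qquad g^\downarrow:=\{y:\xi_\theta(y)\le g(\theta,k)\text{ on }\Gamma\}.$$
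We claim that
$$\operatorname{Lb}g^\uparrow=g^\downarrow,\qquad\operatorname{Ub}g^\downarrow=g^\uparrow.\tag{7}$$
By symmetry it suffices to prove the first equality. Its inclusion $\supseteq$ holds because $\Gamma$ projects onto $\mathbb T$. If $y\notin g^\downarrow$, the open set $W:=\{(\theta,k)\in\Gamma:g(\theta,k)<\beta<\xi_\theta(y)\}$ is nonempty for some real $\beta$. Take $J$ from (b) and $\theta_0\in J$, and put
$$v:=\beta\mathbf e+N(-\cos\theta_0,-\sin\theta_0,1).$$
Then $\xi_\theta(v)=\beta+N(1-\cos(\theta-\theta_0))$. For large $N$ this is at least $\beta$ on $J$ and at least $\max g$ outside $J$, so $v\in g^\uparrow$. But $\xi_{\theta_0}(v)=\beta<\xi_{\theta_0}(y)$, so $y\notin\operatorname{Lb}g^\uparrow$. This proves (7).

For $x\in B_X$, put $g_x(\theta,k):=\langle k,x\rangle$ and $F(x):=g_x^\uparrow$. The map $F$ is convex, its domain is $B_X$, and the constant $-\mathbf e$ is an affine minorant. If $y\in g_x^\downarrow$, then $y-r\mathbf e\in\Lambda(\operatorname{epi}F,x)$ for every $r>0$. By (7), $F$ is order closed.

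Let $a$ be an affine minorant of $F$. Write $\xi_\theta(a(x))=b(\theta)+\langle s(\theta),x\rangle$, where $b:\mathbb T\to\mathbb R$ and $s:\mathbb T\to X^*$ are norm continuous. By (7), $a(x)\in g_x^\downarrow$ for all $x\in B_X$. Hence
$$\|s(\theta)-k\|\le-b(\theta),\qquad(\theta,k)\in\Gamma .$$
Suppose that $b(\theta_0)>-\delta/8$. On a sufficiently small arc $I_\omega$ containing $\theta_0$, we have $b>-\delta/8$ and $\|s-s(\theta_0)\|<\delta/8$. Then $\|k-s(\theta_0)\|<\delta/4$ whenever $(\theta,k)\in\Gamma$ and $\theta\in I_\omega$. By (a), such points $k$ occur in both $K_{\omega0}$ and $K_{\omega1}$, which is impossible.

Therefore $a(0)\preceq-(\delta/8)\mathbf e$ for every affine minorant $a$. So $-(\delta/8)\mathbf e\in F^{**}(0)$, whereas $F(0)=C$. ∎

The function constructed for (ii) is Lipschitz for the supremum norm and has a closed epigraph. Hence Theorem 3.10 also fails in every space that is not Asplund.

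We finish with the conditions on the domain.

**Theorem 4.2** *Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex.*

(i) *The equality $f=f^{**}$ holds for every Archimedean space $Y$ and every $f:D\to Y$ with convex, lineally closed epigraph if and only if $D$ contains no plane. If $D$ contains a plane, there is a counterexample in which $Y$ is a Banach space, $C$ is closed with nonempty interior, and $\operatorname{epi}f$ is closed.*

(ii) *The equality $F=F^{**}$ holds for every Archimedean space $Y$ and every convex, order closed set-valued map $F$ with $\operatorname{dom}F=D$ and $\operatorname{dom}F^*\ne\emptyset$ if and only if $D$ contains no line. If $D$ contains a line, there is a counterexample with $\dim Y=3$.*

*Proof* The positive assertions follow from Corollary 3.11 and Theorem 3.6.

(i) Suppose that $D$ contains a plane with direction space $L$. Then $D+L=D$. Identify $L$ with $\mathbb R^2$, and let $\pi$ be a projection onto $L$. On the closed unit disc $\Delta\subseteq\mathbb R^2$, consider the functions $e_z(k):=\exp\langle k,z\rangle$ and the series
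$$y=\sum_{z\in\mathbb R^2}c_ze_z,\qquad\|y\|:=\sum_z|c_z|\exp|z|<\infty .$$

Such a series is supported on a countable set $Z$. Call a unit vector $\theta$ *generic* for $Z$ if $z\mapsto\langle\theta,z\rangle$ is injective on $Z$. Only countably many unit vectors are not generic. For generic $\theta$,
$$y(t\theta)=0\quad(-1\le t\le1)\quad\Longrightarrow\quad c_z=0\quad(z\in Z).\tag{8}$$
Indeed, $t\mapsto\sum c_z\exp(t\langle\theta,z\rangle)$ is holomorphic for $|\operatorname{Re}t|<1$, so it vanishes on the imaginary axis. There it is the Fourier transform of the finite measure with masses $c_z$ at the distinct points $\langle\theta,z\rangle$. Hence this measure is zero.

By (8) the coefficients are unique, and these series form a Banach space $Y$ of continuous functions on $\Delta$. Its norm dominates the supremum norm. The cone $C$ of nonnegative functions is therefore closed and pointed, and has $e_0$ as an interior point. The function $f(x):=e_{\pi x}$ on $D$ has a closed convex epigraph, and $0$ is an affine minorant.

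Let $a=A+b$ be any affine minorant. On $L$ we can write $Al=\sum_{z\in Z}\langle\gamma_z,l\rangle e_z$, with $Z$ countable and $\gamma_z\in\mathbb R^2$. Fix $x\in D$ and a generic $\theta$, and let $\theta^\perp$ be a unit vector orthogonal to $\theta$. For $|t|\le1$ and all $\tau\in\mathbb R$,
$$a(x)(t\theta)+\tau\,(A\theta^\perp)(t\theta)\le f(x+\tau\theta^\perp)(t\theta)=f(x)(t\theta).$$
Hence $(A\theta^\perp)(t\theta)=0$, and (8) gives $\langle\gamma_z,\theta^\perp\rangle=0$ for all $z$. Using two nonparallel generic vectors, we obtain $A|_L=0$.

It follows that $a(x)(k)\le\inf_{l\in L}\exp\langle k,\pi x+l\rangle=0$ for $k\ne0$. By continuity, $a(x)\preceq0$. Thus $0\in f^{**}(x)$, but $0\notin f(x)+C$.

(ii) Suppose that $D$ contains a line with unit direction $h$, so that $D+\mathbb Rh=D$. Let $Y:=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}$, ordered coordinatewise. For $x\in D$ put
$$\varphi(x):=(|\langle h,x\rangle|,0,0,0),\qquad F(x):=\{y\in Y:y\ge\varphi(x)\}.$$
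For each $i$, some element of $Y$ above $\varphi(x)$, and some element of $Y$ below it, agree with $\varphi(x)$ in the $i$th coordinate. Hence
$$\operatorname{Lb}F(x)=\{y\in Y:y\le\varphi(x)\},\qquad\operatorname{Ub}\operatorname{Lb}F(x)=F(x).$$
Since $\varphi$ is convex and Lipschitz and $(1,1,1,1)\in Y$, the map $F$ is convex and order closed. It has the affine minorant $0$.

For any affine minorant $a$, the coordinates $a_2,a_3,a_4$ are nonpositive on $D$, and so are constant in the direction $h$. The same then holds for $a_1=a_3+a_4-a_2$. Therefore $a_1(x)\le\inf_t|\langle h,x+th\rangle|=0$ on $D$. Thus $0\in F^{**}(x)$ for all $x\in D$, while $0\notin F(x)+C$ when $\langle h,x\rangle\ne0$. ∎

By Theorem 4.2(i), uniform completeness cannot be omitted from Corollary 3.11 when the domain contains a plane. We do not claim that it is necessary for each individual range.
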